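# Dimension-Constrained Gaussian Wasserstein Optimal Transport with Piecewise Affine and Polynomial Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Gaussian optimal transport must pass through a dimensional bottleneck, the best linear encoder is a generative form of principal component analysis. We study how far nonlinear encoders can improve on it, for $L$-dimensional Gaussian marginals with positive definite covariance matrices and squared error distortion.

For block encoders with $\Gamma\in(0,L)$ real outputs per symbol that are affine on each of $e^{nR}$ Borel sets, where $n$ is the blocklength, we determine the minimum distortion exactly. As $R\to\infty$, it is asymptotically optimal to share the outputs among all components in proportion to their significance, up to a cap.

For one-shot polynomial encoders of degree $d$ with $K$ outputs, $2\le K<L$, the excess distortion is $d^{-2}$ up to a polylogarithmic factor. Thus two outputs attain the same exponent as $L-1$. For polynomial encoders of unrestricted blocklength, we prove that the excess distortion still decays only polynomially, with exponent between $2$ and $2L/(L-\Gamma)$.

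## I. Introduction

Optimal transport asks for a reconstruction $\hat S$ that has a prescribed distribution and is as close as possible to a source $S$. In generative models, the reconstruction is often produced from a representation of lower dimension than the source. It is then natural to ask how much distortion this bottleneck adds.

Chen *et al.* [1] answered this question for Gaussian marginals with commuting covariance matrices and linear encoders. They showed that it is optimal to keep the most significant components and to generate the others independently [1, Theorems 3 and 4]. They impose linearity because an unrestricted encoder can store the entire source in one real number. Continuity would not be a sufficient restriction, since one continuous measurement already gives arbitrarily small error with high probability [2, Remark 5]. We therefore consider two classes of encoders whose nonlinearity can be quantified: piecewise affine maps with a given number of pieces, and polynomial maps of a given degree.

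Piecewise affine encoders underlie local principal component analysis [3]. The closest earlier converse known to us is due to Fletcher *et al.* [4], who bound the error of approximating a white Gaussian vector by a union of subspaces. That bound involves neither unequal variances nor a constraint on the reconstruction distribution. Our coding theorem uses soft covering [5], in the manner of output-constrained source coding [6].

Our polynomial construction combines Shannon's digit interleaving [7] with random projections of low-dimensional sets, as used in analog compression [8]. The polynomial converses count critical points on fibers. This idea comes from quantitative Sard theory [9], and it is related to Kane's bound on the Gaussian surface area of algebraic sets [10].

Let $S\sim\mathcal N(0,\Sigma)$ and $\hat S\sim\mathcal N(0,\hat\Sigma)$ be $L$-dimensional, with $\Sigma$ and $\hat\Sigma$ positive definite. They need not commute. Take a singular value decomposition
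$$\Sigma^{1/2}\hat\Sigma^{1/2}=\Theta\,\mathrm{diag}(a_1,\dots,a_L)\,\hat\Theta^T,\qquad a_1\ge\dots\ge a_L>0 .$$
In the setting of [1], $a_\ell=(\lambda_\ell\hat\lambda_\ell)^{1/2}$. The vectors $X:=\Theta^T\Sigma^{-1/2}S$ and $\hat X:=\hat\Theta^T\hat\Sigma^{-1/2}\hat S$ are standard Gaussian, and
$$\mathbb E\|S-\hat S\|^2=D_{\max}-2\sum_\ell a_\ell\,\mathbb E[X_\ell\hat X_\ell]=D_{\min}+\sum_\ell a_\ell\,\mathbb E(X_\ell-\hat X_\ell)^2. \tag{1}$$
Here $D_{\max}:=\mathrm{tr}(\Sigma+\hat\Sigma)$, and $D_{\min}:=D_{\max}-2\sum_\ell a_\ell$ is the squared Wasserstein-2 distance. We call $D-D_{\min}$ the *excess distortion*. Both encoder classes are invariant under this change of variables, so we work with $X$ and $\hat X$.

Our contributions are the following.

1. For piecewise affine block encoders, we characterize the minimum distortion by a finite-dimensional concave program. We solve the program asymptotically as the exponent $R$ of the number of pieces grows.
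2. For one-shot polynomial encoders with between $2$ and $L-1$ outputs, we show that the excess distortion is $d^{-2+o(1)}$.
3. For polynomial block encoders with fewer than $L$ outputs per symbol, we prove a power-law lower bound that is uniform in the blocklength.

Sections II and III treat piecewise affine and polynomial encoders, respectively, and Section IV concludes. The proofs are in the appendices.

Rates and entropies are in nats. We write $h(\cdot)$ for differential entropy, $\varphi$ for the standard Gaussian density in any dimension, and $\mathcal H^k$ for $k$-dimensional Hausdorff measure. For an encoder $\phi$, let $\mathrm{mmse}(\phi):=\mathbb E\|X-\mathbb E[X|\phi(X)]\|^2$.

## II. Piecewise Affine Encoders

A map has *at most $M$ affine pieces* if its domain can be partitioned into at most $M$ Borel sets, on each of which it is affine. Continuity is not required. As in [1, Section III], the source sequence $S^n$ is i.i.d., the decoder is an arbitrary conditional distribution, and there is no common randomness.

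**Definition 1.** A distortion $D$ is achievable with dimension $\Gamma$ and piece rate $R$ if the following holds for all sufficiently large $n$. There are an encoder $\phi:\mathbb R^{nL}\to\mathbb R^m$, with $m\le n\Gamma$ and at most $e^{nR}$ affine pieces, and a decoder $p_{\hat S^n|\phi(S^n)}$ such that $\hat S^n$ is i.i.d. $\mathcal N(0,\hat\Sigma)$ and
$$\frac1n\sum_{i=1}^n\mathbb E\|S(i)-\hat S(i)\|^2\le D .$$
The infimum of such $D$ is denoted by $D_{\rm aff}(\Gamma,R)$.

For $\gamma\in[0,1]$ and $x,y\ge0$, define the jointly convex function
$$\Delta(\gamma;x,y):=\frac\gamma2\ln\frac\gamma x+\frac{1-\gamma}2\ln\frac{1-\gamma}y,$$
with the usual conventions for relative entropy. The next theorem is proved in Appendix A.

**Theorem 1.** *For $0<\Gamma<L$ and $R>0$, we have $D_{\rm aff}(\Gamma,R)=D_{\max}-2G(\Gamma,R)$, where*
$$G(\Gamma,R):=\max\sum_{\ell=1}^La_\ell\Big(\sqrt{p_\ell q_\ell}+\sqrt{r_\ell(1-q_\ell)}\Big). \tag{2}$$
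*The maximum is over $\gamma_\ell,p_\ell,r_\ell,z_\ell,q_\ell\in[0,1]$ satisfying $p_\ell+r_\ell+z_\ell=1$ and*
$$\sum_\ell\gamma_\ell\le\Gamma,\qquad\sum_\ell\Delta(\gamma_\ell;p_\ell,z_\ell)\le R,\qquad\sum_\ell\Delta(\gamma_\ell;q_\ell,1-q_\ell)\le R. \tag{3}$$
*The lower bound on the distortion holds at every blocklength.*

The variables have an operational meaning. On each piece, the encoder projects the $n$ samples of component $\ell$ onto a subspace of dimension $n\gamma_\ell$. The piece is chosen after the source is seen, so the subspace can capture a fraction $p_\ell>\gamma_\ell$ of the energy. The identity of the piece describes a further fraction $r_\ell$, and the fraction $z_\ell$ is lost. The decoder places a fraction $q_\ell$ of the reconstruction energy in the subspace.

The second constraint in (3) ensures that the pieces cover the source distribution. The third ensures that the subspaces are numerous enough for the reconstruction to be white.

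The program connects two results of [1].

- At $R=0$, it forces $p_\ell=q_\ell=\gamma_\ell$ and $r_\ell=0$. This gives the formula for linear encoders [1, Theorem 4].
- At $\Gamma=0$, it reduces to maximizing $\sum_\ell a_\ell\sqrt{1-z_\ell}$ subject to $\frac12\sum_\ell\ln(1/z_\ell)\le R$. This is the rate-constrained formula *with* common randomness [1, Theorem 1].

Common randomness appears in the second case because, for any $\Gamma>0$, a single real output can serve as a shared seed.

For large $R$, the program has an explicit asymptotic solution, which is derived in Appendix B.

**Corollary 1.** *Let $0<\Gamma<L$. Put $\gamma^*_\ell:=\min\{1,a_\ell/\omega\}$, where $\omega$ is the unique number for which $\sum_\ell\gamma_\ell^*=\Gamma$. Then, as $R\to\infty$,*
$$D_{\rm aff}(\Gamma,R)-D_{\min}=(1+o(1))(L-\Gamma)\Big(e^{-2R}\prod_{\ell=1}^L(\gamma^*_\ell)^{\gamma^*_\ell}a_\ell^{1-\gamma^*_\ell}\Big)^{\frac1{L-\Gamma}}. \tag{4}$$

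Thus every component receives a positive share of the outputs, in contrast with principal component analysis. For $\Gamma=1$, the product in (4) equals $\prod_\ell a_\ell/\sum_\ell a_\ell$. Keeping the first component and using the pieces to quantize the others gives the same expression with $a_1$ in place of $\sum_\ell a_\ell$.

In the running example of [1], $(a_1,a_2,a_3)=(\sqrt6,\sqrt3,1)$. At $\Gamma=1$ the allocation is approximately $(0.47,0.33,0.19)$ instead of $(1,0,0)$. It lowers the excess distortion at large $R$ by about $31\%$.

## III. Polynomial Encoders

We now require each output of the encoder to be a polynomial of total degree at most $d$. The coefficients and the decoder are unrestricted.

For a fixed encoder, (1) shows that the least excess distortion satisfies
$$a_L\,\mathrm{mmse}(\phi)\le D-D_{\min}\le2a_1\,\mathrm{mmse}(\phi). \tag{5}$$
The upper bound is obtained by drawing $\hat X$ from the conditional distribution of $X$ given $\phi(X)$. For a block of length $n$, both bounds are divided by $n$.

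We begin with the one-shot problem. Let $D_{K,d}$ be the infimum of $\mathbb E\|S-\hat S\|^2$ over encoders $\phi:\mathbb R^L\to\mathbb R^K$ of degree at most $d$ and decoders for which $\hat S\sim\mathcal N(0,\hat\Sigma)$. The following theorem is proved in Appendix C.

**Theorem 2.** *For $2\le K<L$ and $d\ge2$,*
$$\frac{a_L}{400L^8d^2}\le D_{K,d}-D_{\min}\le\frac{C\,a_1\ln^7d}{d^2}, \tag{6}$$
*where $C$ depends only on $L$.*

For linear encoders, each additional output removes the distortion of one component. For polynomial encoders, the exponent in (6) depends on neither $K$ nor $L$.

The reason is that a polynomial can approximate the binary digits of a coordinate, except in short intervals where a digit changes. Two outputs can carry the leading digits of all coordinates even when one coordinate lies in such an interval. The event that two coordinates do so is rare enough to cost only $d^{-2+o(1)}$.

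Applied to blocks, the proof of (6) shows that the exponent remains $2$ for blocklengths $n=d^{o(1)}$. However, this lower bound vanishes as $n\to\infty$ with $d$ fixed. It does not exclude that long blocks make the bottleneck harmless, so a different argument is needed.

**Definition 2.** Let $D_{\rm pol}(\Gamma,d)$ be defined as in Definition 1, with encoders of degree at most $d$ in place of piecewise affine encoders.

The next theorem is proved in Appendix D.

**Theorem 3.** *For $0<\Gamma<L$ and $d\ge2$,*
$$a_LL\,(106\,d)^{-\frac{2L}{L-\Gamma}}\le D_{\rm pol}(\Gamma,d)-D_{\min}\le\frac{C\,a_1\ln^7d}{d^2}, \tag{7}$$
*where $C$ depends only on $L$ and $\Gamma$. The lower bound holds at every blocklength.*

Bounded degree is therefore enough regularity to make a dimension constraint meaningful. The two exponents in (7) meet as $\Gamma/L\to0$. The lower bound has the order of (4) at $R=L\ln d$. Hence, up to a constant factor, degree $d$ is no more useful than $d^{nL}$ affine pieces.

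Theorem 3 also applies to the channel-constrained problem of [1, Section IV], since a decoder can simulate the channel noise. For $L\ge2$, encoders of degree at most $d$ obey the lower bound in (7) with $\Gamma=1$, whatever the input power.

## IV. Conclusion

We have determined the minimum distortion of dimension-constrained Gaussian transport with piecewise affine encoders. We have also found the decay exponent for one-shot polynomial encoders with $2\le K<L$ outputs. For polynomial encoders of unrestricted blocklength, we have confined the exponent to $[2,\,2L/(L-\Gamma)]$ but have not determined it. The gap comes from the factor $d^K$ in the last step of Appendix D.

## Appendix A: Proof of Theorem 1

### Converse

*Step 1: multipliers.* In (2) and (3), replace $1-q_\ell$ by a variable $s_\ell\ge0$, and require only $p_\ell+r_\ell+z_\ell\le1$ and $q_\ell+s_\ell\le1$. The value is unchanged, because increasing $r_\ell$ or $s_\ell$ does no harm.

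The resulting program is concave. Its energy and rate constraints hold strictly when $\gamma_\ell=p_\ell=r_\ell=q_\ell=0$ and $z_\ell=s_\ell$ is slightly below $1$. By Lagrange duality, there are $\alpha,\beta,\mu_\ell,\hat\mu_\ell\ge0$ such that
$$\begin{aligned}\sum_\ell\Big[&2a_\ell(\sqrt{p_\ell q_\ell}+\sqrt{r_\ell s_\ell})-\mu_\ell(p_\ell+r_\ell+z_\ell)-\hat\mu_\ell(q_\ell+s_\ell)\\&-2\alpha\Delta(\gamma_\ell;p_\ell,z_\ell)-2\beta\Delta(\gamma_\ell;q_\ell,s_\ell)\Big]\le g,\end{aligned} \tag{8}$$
where
$$g:=2G-2(\alpha+\beta)R-\sum_\ell(\mu_\ell+\hat\mu_\ell).$$
Inequality (8) holds for all nonnegative variables such that $\gamma_\ell\le1$, $\sum_\ell\gamma_\ell\le\Gamma$, and the $\Delta$ terms are finite.

Now add $\epsilon>0$ to each $\mu_\ell$, keeping $g$ fixed. Then (8) remains true, every $\mu_\ell$ is positive, and
$$g+2(\alpha+\beta)R+\sum_\ell(\mu_\ell+\hat\mu_\ell)=2G+L\epsilon. \tag{9}$$

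*Step 2: reduction to one piece.* Regard the two blocks as standard Gaussian vectors $X,\hat X\in\mathbb R^N$, where $N=nL$. Each coordinate $j$ inherits the values $a_j,\mu_j,\hat\mu_j$ of its component. Let $\mathsf A,\mathsf M,\hat{\mathsf M}$ be the corresponding diagonal matrices.

Let $T$ be the index of the piece containing $X$, and let $B_t$ be the linear part of $\phi$ on piece $t$. Put $U:=\mathbb E[X|T,\phi(X)]$ and $Z:=X-U$. Then
$$B_TZ=0,\qquad\mathbb E[U_j^2+Z_j^2]=1,\qquad\mathbb E[X^T\mathsf A\hat X]=\mathbb E[U^T\mathsf A\hat X].$$
Let $h_0:=\frac N2\ln(2\pi e)$. Since $H(T)\le nR$, both $h(X|T)$ and $h(\hat X|T)$ are at least $h_0-nR$.

For a piece of positive probability, let the subscript $t$ denote conditioning on $T=t$. Define
$$\begin{aligned}F_t&:=\mathbb E_t[2U^T\mathsf A\hat X-U^T\mathsf MU-Z^T\mathsf MZ]+2\alpha(h_t(X)-h_0),\\ \hat F_t&:=-\mathbb E_t[\hat X^T\hat{\mathsf M}\hat X]+2\beta(h_t(\hat X)-h_0).\end{aligned}$$
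We will show that $F_t+\hat F_t\le ng$. Averaging over $t$ and using (9) then gives $\frac2n\mathbb E[X^T\mathsf A\hat X]\le2G+L\epsilon$. The converse follows from (1) on letting $\epsilon\to0$.

*Step 3: the source side.* Put
$$X':=\mathsf M^{1/2}X,\qquad U':=\mathsf M^{1/2}U,\qquad Z':=\mathsf M^{1/2}Z,\qquad V:=\mathsf M^{-1/2}\mathsf A\hat X.$$
Let $W:=\mathbb E_t[VV^T]$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_N>0$. Let $P$ be the orthogonal projection onto $(\mathsf M^{1/2}\ker B_t)^\perp$. Its rank $k$ is at most $n\Gamma$.

Choose an orthonormal basis $f_1,\dots,f_N$ whose first $k$ vectors span the range of $P$ and diagonalize $PWP$, with eigenvalues in decreasing order. Set
$$x_i:=\mathbb E_t(f_i^TU')^2,\qquad y_i:=\mathbb E_t(f_i^TZ')^2,\qquad w_i:=f_i^TWf_i .$$

On this piece, $PZ'=0$ and $U'$ is a function of $PX'=PU'$. Hence $h_t(X')\le h_t(PU')+h_t(Z')$, where the last two entropies are taken in the range and the kernel of $P$. The Gaussian maximum entropy bound gives
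$$2(h_t(X)-h_0)\le\sum_{i\le k}\ln x_i+\sum_{i>k}\ln y_i-\sum_j\ln\mu_j .$$
Also, $\mathbb E_t[U'^TV]\le\sum_i\sqrt{x_iw_i}$ by the Cauchy–Schwarz inequality. Therefore
$$F_t\le\sum_{i\le k}\psi_1(w_i)+\sum_{i>k}\psi_0(w_i)-\alpha\sum_j\ln\mu_j, \tag{10}$$
where
$$\begin{aligned}\psi_1(w)&:=\sup_{x>0}\,[2\sqrt{xw}-x+\alpha\ln x],\\ \psi_0(w)&:=\sup_{x,y>0}[2\sqrt{xw}-x-y+\alpha\ln y].\end{aligned}$$

The function $\psi_0(w)-w$ is constant. The function
$$\psi_1(w)-w=\sup_{x>0}\big[\alpha\ln x-(\sqrt x-\sqrt w)^2\big]$$
is nondecreasing, as one sees by increasing $\sqrt x$ and $\sqrt w$ by the same amount. Moreover, $\sum_iw_i=\sum_i\sigma_i$, and $w_i\le\sigma_i$ for $i\le k$ by Cauchy interlacing. Hence (10) remains true with $\sigma_i$ in place of $w_i$.

*Step 4: the reconstruction side.* We have
$$\mathbb E_t[\hat X^T\hat{\mathsf M}\hat X]=\sum_j\mu_j\hat\mu_ja_j^{-2}W_{jj}.$$
The diagonal of $W$ is a convex combination of permutations of its eigenvalues. So, for some permutation $\pi$, this sum is at least $\sum_j\hat\mu_j\hat v_j$, where $\hat v_j:=\mu_ja_j^{-2}\sigma_{\pi(j)}$. Since $\det\mathbb E_t[\hat X\hat X^T]=\prod_j\hat v_j$, we obtain
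$$\hat F_t\le\sum_j(\beta\ln\hat v_j-\hat\mu_j\hat v_j). \tag{11}$$

Let $\mathcal I:=\{j:\pi(j)\le k\}$. Substituting $x=\mu_jv_j$ and $y=\mu_ju_j$ in the conclusion of Step 3 gives
$$\begin{aligned}F_t\le\sup_{v,u>0}\Big\{&\sum_j\big(2a_j\sqrt{v_j\hat v_j}-\mu_jv_j\big)\\&+\alpha\sum_{j\in\mathcal I}\ln v_j+\sum_{j\notin\mathcal I}(\alpha\ln u_j-\mu_ju_j)\Big\}.\end{aligned} \tag{12}$$

*Step 5: grouping.* Fix $v$ and $u$. With sums restricted to the $n$ coordinates of component $\ell$, put
$$(\gamma_\ell,p_\ell,q_\ell):=\frac1n\sum_{j\in\mathcal I}(1,v_j,\hat v_j),\qquad(r_\ell,z_\ell,s_\ell):=\frac1n\sum_{j\notin\mathcal I}(v_j,u_j,\hat v_j).$$
Then $\sum_\ell\gamma_\ell=k/n\le\Gamma$. Apply the Cauchy–Schwarz inequality to the square roots and Jensen's inequality to the logarithms. The right side of (11) plus the expression in braces in (12) is then at most $n$ times the left side of (8). Thus $F_t+\hat F_t\le ng$.

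### Achievability

We may assume that all variables lie in $(0,1)$ and that (3) holds strictly. Indeed, one such point has $\gamma_\ell=q_\ell$ small and $(p_\ell,z_\ell)=(1-\epsilon)(\gamma_\ell,1-\gamma_\ell)$. Its mixtures with a maximizer approach the value $G$.

We use the soft covering lemma [5, Section VII] in the following form. Let $W,W_1,\dots,W_M$ be i.i.d., and let $\tilde X$ have conditional density $p(\cdot|W)$ and marginal density $\nu$. Then, for every $\tau$,
$$\mathbb E\Big\|\frac1M\sum_tp(\cdot|W_t)-\nu\Big\|_{\rm TV}\le\mathbb P\Big(\ln\frac{p(\tilde X|W)}{\nu(\tilde X)}>\tau\Big)+\frac12\sqrt{\frac{e^\tau}M}. \tag{13}$$

*Step 1: the test channel.* Let $k_\ell:=\lfloor n\gamma_\ell\rfloor$. For each $\ell$, take a Haar orthogonal $n\times n$ matrix $O_\ell$ and vectors
$$Y_\ell\sim\mathcal N\Big(0,\tfrac{p_\ell}{\gamma_\ell}I_{k_\ell}\Big),\quad C_\ell\sim\mathcal N\Big(0,\tfrac{r_\ell}{1-\gamma_\ell}I_{n-k_\ell}\Big),\quad Z_\ell\sim\mathcal N\Big(0,\tfrac{z_\ell}{1-\gamma_\ell}I_{n-k_\ell}\Big),$$
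all mutually independent. Define
$$\tilde X_\ell:=O_\ell\begin{pmatrix}Y_\ell\\C_\ell+Z_\ell\end{pmatrix},\qquad\tilde V_\ell:=O_\ell\begin{pmatrix}\sqrt{q_\ell/p_\ell}\;Y_\ell\\\sqrt{(1-q_\ell)/r_\ell}\;C_\ell\end{pmatrix}. \tag{14}$$
By the law of large numbers, $\|\tilde X_\ell\|^2/n$ and $\|\tilde V_\ell\|^2/n$ tend to $1$ in probability, and
$$\tfrac1n\tilde X_\ell^T\tilde V_\ell\to\rho_\ell:=\sqrt{p_\ell q_\ell}+\sqrt{r_\ell(1-q_\ell)}. \tag{15}$$
Likewise, in probability,
$$\frac1n\ln\frac{p(\tilde X|O,C)}{\varphi(\tilde X)}\to\sum_\ell\Delta(\gamma_\ell;p_\ell,z_\ell),\qquad\frac1n\ln\frac{p(\tilde V|O)}{\varphi(\tilde V)}\to\sum_\ell\Delta(\gamma_\ell;q_\ell,1-q_\ell).$$
Both limits are less than $R$.

Let $\nu$ and $\hat\nu$ be the densities of $\tilde X$ and $\tilde V$. Each is a product of $L$ rotation-invariant densities. By Markov's inequality, $\mathbb P(\varphi(\tilde X)>e^{\sqrt n}\nu(\tilde X))\le e^{-\sqrt n}$, and similarly for $\tilde V$. Hence, with $M:=\lfloor e^{nR}\rfloor$ and $\tau/n$ slightly below $R$, the bound (13) tends to zero for both channels.

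*Step 2: the codebook.* Draw $M$ independent copies $(O(t),C(t))$ of $(O,C)$, and let $\mathcal C:=(C(t))_{t\le M}$. By Step 1, we can fix the matrices $O(t)$ so that
$$\mathbb E_{\mathcal C}\Big\|\frac1M\sum_tp_{\tilde X|O(t),C(t)}-\nu\Big\|_{\rm TV}\to0,\qquad\Big\|\frac1M\sum_tp_{\tilde V|O(t)}-\hat\nu\Big\|_{\rm TV}\to0. \tag{16}$$

Consider an ideal system in which $T$ is uniform and independent of $\mathcal C$, and $(\tilde X,\tilde V)$ is generated by (14) from $(O(T),C(T))$. In this system (15) holds. Moreover, the law of $\tilde V$ is within $o(1)$ of $\hat\nu$ in total variation.

*Step 3: the encoder.* Use $n+1$ source symbols. Let $Q$ be one coordinate of the first symbol, and let $X_\ell\in\mathbb R^n$ collect component $\ell$ of the others. From the digits of $Q$, generate the following mutually independent objects: the codebook $\mathcal C$, radii $\varrho_\ell$ distributed as $\|\tilde X_\ell\|$, and a uniform random variable.

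Put $\tilde X_\ell:=\varrho_\ell X_\ell/\|X_\ell\|$. Then $\tilde X\sim\nu$ is independent of $\mathcal C$, and $\|X-\tilde X\|=o(\sqrt n)$ in probability. Use the uniform variable to draw $T$ from its conditional law given $(\mathcal C,\tilde X)$ in the ideal system.

The encoder outputs $T$, $Q$, and the first $k_\ell$ coordinates of $O_\ell(T)^TX_\ell$ for each $\ell$. It is affine on each Borel set $\{T=t\}$, and it has at most $(n+1)\Gamma$ outputs for large $n$.

By (16), the laws of $(\mathcal C,T,\tilde X)$ in the actual and ideal systems differ by $o(1)$ in total variation. Since $\tilde V$ is a function of this triple, both conclusions of Step 2 hold in the actual system.

*Step 4: the decoder.* The decoder recovers $\mathcal C$ from $Q$. It forms $V$ by the second formula in (14), with the received coordinates in place of $Y_\ell$. Then $\|V-\tilde V\|=o(\sqrt n)$ in probability.

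A maximal coupling of $\tilde V$ with $\hat\nu$, followed by a change of the $L$ radii, shows that $V$ can be coupled with a standard Gaussian $\hat X$ so that $\|V-\hat X\|=o(\sqrt n)$ in probability. The decoder samples $\hat X$ given $V$ according to this coupling. It generates the reconstruction of the first symbol independently. The reconstruction therefore has exactly the required law.

Finally, $\frac1nX_\ell^T\hat X_\ell\to\rho_\ell$ in probability. These variables are bounded in $L^2$, because both marginals are standard Gaussian. Their expectations therefore converge, and (1) completes the proof. ∎

## Appendix B: Proof of Corollary 1

Let
$$\Phi(\gamma):=\sum_\ell[\gamma_\ell\ln\gamma_\ell+(1-\gamma_\ell)\ln a_\ell],\qquad\kappa:=\exp\frac{\Phi(\gamma^*)-2R}{L-\Gamma}.$$
We must show that the excess distortion is $(1+o(1))(L-\Gamma)\kappa$.

For the lower bound, take any feasible point and put $x:=\Gamma-\sum_\ell\gamma_\ell\ge0$. The bracket in (2) is at most $\sqrt{1-z_\ell}\le1-z_\ell/2$. So the corresponding excess distortion is at least $\sum_\ell a_\ell z_\ell$. The weighted arithmetic–geometric mean inequality, the second constraint in (3), and $p_\ell\le1$ give
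$$\sum_\ell a_\ell z_\ell\ge(L-\Gamma+x)\exp\frac{\Phi(\gamma)-2R}{L-\Gamma+x}.$$
With $c:=1-\ln\omega$, the point $\gamma^*$ minimizes $\Phi(\gamma)-c\sum_\ell\gamma_\ell$ on $[0,1]^L$. Hence $\Phi(\gamma)\ge\Phi(\gamma^*)-cx$. Once $R$ is so large that $\ln\kappa\le-c$, the right side above is at least $(L-\Gamma)\kappa$.

For the upper bound, fix $\epsilon>0$ and take $\gamma=\gamma^*$ and
$$z_\ell=r_\ell=1-q_\ell=(1+\epsilon)(1-\gamma_\ell^*)\kappa/a_\ell .$$
Both rate sums in (3) equal $R-\frac{L-\Gamma}2\ln(1+\epsilon)+o(1)$, so this point is feasible for large $R$. The bracket in (2) equals $1-z_\ell/2+O(z_\ell^2)$. The excess distortion is thus at most $(1+\epsilon+o(1))(L-\Gamma)\kappa$. ∎

## Appendix C: Proof of Theorem 2

For $\phi:\mathbb R^N\to\mathbb R^K$, let $F$ be its $K\times N$ Jacobian matrix, and let $J:=\sqrt{\det FF^T}$.

In proving lower bounds on $\mathrm{mmse}(\phi)$, we may assume that $J\not\equiv0$, so that $J>0$ almost everywhere. Indeed, the map $\phi_\delta(x):=\phi(x)+\delta(x_1,\dots,x_K)^T$ has this property for all but finitely many $\delta$. For bounded continuous $u$,
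$$\mathbb E\|X-u(\phi_\delta(X))\|^2\to\mathbb E\|X-u(\phi(X))\|^2\qquad(\delta\to0),$$
and such $u$ are dense in $L^2$ of the law of $\phi(X)$.

### Lower bound

We show that $\mathrm{mmse}(\phi)\ge1/(400N^8d^2)$ whenever $K<N$. Adding outputs if necessary, assume that $K=N-1$.

Let $t=(t_1,\dots,t_N)$ be the vector of signed maximal minors of $F$. Then $Ft=0$ and $\|t\|=J$. Put $w:=\varphi/J$ and
$$t_0:=-2J^2\,t^T\nabla\ln w=2J^2\,t^Tx+t^T\nabla(J^2).$$
Let $\mathcal Z$ be the zero set of the product of those polynomials $t_0,\dots,t_N$ that are not identically zero. This product has degree at most $4N^2d$. Almost every line parallel to a coordinate axis therefore meets $\mathcal Z$ in at most $4N^2d$ points. Projecting onto the $N$ coordinate hyperplanes gives
$$\int_{\mathcal Z}\varphi\,d\mathcal H^{N-1}\le\frac{4N^3d}{\sqrt{2\pi}}. \tag{17}$$

For almost every $y$, the fiber $\phi^{-1}(y)$ has three properties:

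- it is empty or a properly embedded smooth curve, by Sard's theorem;
- it meets $\mathcal Z$ in finitely many points, because $\mathcal Z$ is algebraic of dimension at most $N-1$;
- $w$ is integrable on it, by the coarea formula.

Removing the points of $\mathcal Z$ cuts such a fiber into arcs along which $w$ and all coordinates are monotone. In particular, no arc is a closed loop, and each arc has length at most $2N\epsilon$ inside any ball of radius $\epsilon$.

Each arc has an end toward which $w$ is nondecreasing. By integrability, that end does not go to infinity, so it is a point of $\mathcal Z$. Each point of $\mathcal Z$ ends at most two arcs. For any estimator $u$, the coarea and area formulas now give
$$\begin{aligned}\mathbb P(\|X-u(\phi(X))\|\le\epsilon)&=\int dy\int_{\phi^{-1}(y)\cap B(u(y),\epsilon)}w\,d\mathcal H^1\\&\le4N\epsilon\int\sum_{x\in\mathcal Z\cap\phi^{-1}(y)}w(x)\,dy\\&\le4N\epsilon\int_{\mathcal Z}\varphi\,d\mathcal H^{N-1}.\end{aligned}$$
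The last step uses that the Jacobian of $\phi|_{\mathcal Z}$ is at most $J$.

By (17), this probability is at most $7N^4d\epsilon$. Taking $\epsilon=1/(14N^4d)$ gives a mean squared error of at least $\epsilon^2/2$, as claimed. The lower bound in (6) follows from (5).

### Upper bound

For any $N$, we construct $\phi:\mathbb R^N\to\mathbb R^2$ of degree at most $d$ with
$$\mathrm{mmse}(\phi)=O(d^{-2}\ln^7d). \tag{18}$$
Implied constants depend only on $N$, and we may assume that $d$ is large.

*Step 1: a polynomial staircase.* Put $H:=\lceil\log_2d\rceil$, $\tau:=d^{-N-4}$, and $B:=\sqrt{8\ln d}$. For $\theta\in[0,1)$ and $j\le H$, let
$$\chi_j(\theta):=\sum_{i=1}^j\tau^i\lfloor2^i\theta\rfloor.$$
Then $0\le\chi_H\le1$ and $0\le\chi_H-\chi_j\le8d\tau^{j+1}$. Extend $\chi_H$ to an even function of period $2$.

Put $m:=\lceil(H+2)\ln(1/\tau)\rceil$, $b:=\lfloor d/m\rfloor$, and $\eta:=5/b=O(d^{-1}\ln^2d)$. Consider the probability density on $[-1,1]$ proportional to
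$$\Big(\frac{\sin(\pi b\theta/2)}{b\sin(\pi\theta/2)}\Big)^{2m}.$$
This expression is a trigonometric polynomial of degree at most $d$. It is at least $(2/\pi)^{2m}$ for $|\theta|\le1/b$, and at most $5^{-2m}$ for $\eta\le|\theta|\le1$. So the density has mass at most $be^{-2m}\le\tau^{H+1}$ outside $[-\eta,\eta]$.

Its convolution with $\chi_H$ is an even trigonometric polynomial. It can therefore be written as $f(B\cos\pi\theta)$, where $f$ is a polynomial of degree at most $d$. Define
$$\phi(x):=\mathsf G\,v(x),\qquad v(x):=(f(x_1),\dots,f(x_N))^T,$$
where $\mathsf G$ is a $2\times N$ standard Gaussian matrix independent of $X$. It suffices to prove (18) on average over $\mathsf G$.

The event $\max_i|X_i|\ge B$ has probability $O(d^{-4})$. Our estimate will lie in $[-B,B]^N$, so this event contributes $O(d^{-2}\ln d)$ by the Cauchy–Schwarz inequality. From now on we work on its complement and write $X_i=B\cos\pi\theta_i$. The density of each $\theta_i\in(0,1)$ is $O(B)$.

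*Step 2: decoding at one scale.* Let $H'\le H$ be the largest integer with $2^{H'}\eta<1/2$, and fix $1\le j\le H'$. Let $c_k$ be the value of $\chi_j$ on $[k2^{-j},(k+1)2^{-j})$. Then $c_{k+1}-c_k\ge\tau^j$. An *edge* is a segment joining two neighboring points of the grid $\{c_k\}^N$. There are at most $N(2d)^N$ edges.

Call $\theta_i$ *ambiguous* if it is within $\eta$ of a point $k2^{-j}\in(0,1)$. In that case, $v_i$ is within $9d\tau^{j+1}$ of the interval $[c_{k-1},c_k]$. Otherwise, $v_i$ is within $9d\tau^{j+1}$ of $\chi_j(\theta_i)$.

Two or more coordinates are ambiguous with probability $O(4^j\eta^2B^2)$. Outside this event, $v$ is within $\delta_j:=9\sqrt Nd\tau^{j+1}\le\tau^j$ of an edge.

The estimator selects an edge $\sigma$ with $\mathrm{dist}(\phi(X),\mathsf G\sigma)\le\|\mathsf G\|\delta_j$, or an arbitrary edge if none qualifies. It outputs $\hat\theta^{(j)}$, defined as $2^{-j}$ times the index vector of an endpoint of $\sigma$. We say that level $j$ *fails* if $\|\hat\theta^{(j)}-\theta\|_\infty>4\cdot2^{-j}$.

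An edge that would cause a failure is at distance at least $2\tau^j-\delta_j\ge\tau^j$ from $v$. For such an edge, $\sigma-v$ lies in a two-dimensional subspace that does not depend on $\mathsf G$. Hence
$$\mathrm{dist}(\mathsf Gv,\mathsf G\sigma)\ge s\,\tau^j,$$
where $s$ is distributed as the least singular value of a $2\times2$ standard Gaussian matrix. It satisfies $\mathbb P(s\le x)=O(x)$.

Also, $\mathbb P(\|\mathsf G\|>d)=O(d^{-2})$. A union bound over the edges gives
$$\mathbb P(\text{level }j\text{ fails})=O(4^j\eta^2B^2+d^{-2}+d^{N+2}\tau)=O(4^j\eta^2B^2). \tag{19}$$

*Step 3: combining the scales.* Let $\hat\theta:=\hat\theta^{(j)}$ for the largest $j\le H'$ such that
$$\|\hat\theta^{(i)}-\hat\theta^{(i-1)}\|_\infty\le12\cdot2^{-i}\qquad\text{for all }2\le i\le j.$$
Let $j^*$ be the first level that fails, with $j^*:=H'+1$ if none does. All the tests with $i<j^*$ are passed, so $\|\hat\theta-\theta\|_\infty\le32\cdot2^{-j^*}$.

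By (19), the mean squared error of $\hat\theta$ is $O(H'\eta^2B^2+4^{-H'})$. The estimate $(B\cos\pi\hat\theta_i)_i$ of $X$ therefore has mean squared error $O(H\eta^2B^4)=O(d^{-2}\ln^7d)$. This proves (18), and (5) gives the upper bound in (6). ∎

## Appendix D: Proof of Theorem 3

For the upper bound, apply (18) to sub-blocks of $\lceil2/\Gamma\rceil$ symbols and use (5). The leftover symbols have a vanishing effect as $n\to\infty$.

The lower bound rests on the following estimate.

**Lemma 1.** *Let $1\le K<N$, and let $\phi:\mathbb R^N\to\mathbb R^K$ have degree at most $d$, with $J\not\equiv0$. For every Borel map $u:\mathbb R^K\to\mathbb R^N$ and every $\epsilon>0$,*
$$\mathbb E\exp\Big(-\frac{\|X-u(\phi(X))\|^2}{2\epsilon^2}\Big)\le(64d)^N\epsilon^{N-K}. \tag{20}$$

Suppose that $\mathrm{mmse}(\phi)\le N\epsilon^2$. Jensen's inequality and (20) give $e^{-N/2}\le(64d)^N\epsilon^{N-K}$. Since $64\sqrt e<106$, it follows that
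$$\mathrm{mmse}(\phi)\ge N(106d)^{-2N/(N-K)}.$$
The assumption $J\not\equiv0$ is removed as in Appendix C. Taking $N=nL$ and $K\le n\Gamma$, and using (5), proves the lower bound in (7).

*Proof of Lemma 1.* We need to control the largest value of $\varphi/J$ on each fiber. The polynomial $J^2$ has degree of order $Kd$, so counting critical points of $\varphi/J$ directly would give a bound that deteriorates with $K$. We instead write $1/J$ as a Gaussian integral, which keeps all degrees at most $2d$.

*Step 1: a manifold of critical points.* For $b,x\in\mathbb R^N$ and $\zeta\in\mathbb R^K$, put
$$\xi:=F(x)^T\zeta,\qquad E(x,\zeta):=\tfrac12\|x-b\|^2+\tfrac12\|\xi\|^2,\qquad E_*(y,\zeta):=\min_{\phi(x)=y}E(x,\zeta).$$
The minimum over an empty fiber is $+\infty$. Define
$$w(y):=(2\pi)^{-K/2}\int e^{-E_*(y,\zeta)}\,d\zeta.$$
Since $\int e^{-\|F^T\zeta\|^2/2}d\zeta=(2\pi)^{K/2}/J$, we have
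$$e^{-\|x-b\|^2/2}\le w(\phi(x))\,J(x)\qquad\text{whenever }J(x)>0. \tag{21}$$

Let $\mathcal M$ be the set of $(x,\zeta,\lambda)\in\mathbb R^{N+2K}$ satisfying the Lagrange equations
$$x+\tfrac12\nabla_x\|F(x)^T\zeta\|^2-F(x)^T\lambda=b. \tag{22}$$
Choose $b$ to be a regular value of the left side. Almost every $b$ qualifies, and $\mathcal M$ is then a smooth manifold of dimension $2K$.

Almost every $y$ is a regular value of $\phi$. For such $y$, every minimizer in $E_*(y,\zeta)$ gives a point of $\mathcal M$. The area formula for the map $(x,\zeta,\lambda)\mapsto(\phi(x),\zeta)$ therefore yields
$$\iint e^{-E_*}\,dy\,d\zeta\le\int_{\mathcal M}e^{-E}\,\Big|\bigwedge_{k=1}^K(\mathrm d\zeta_k\wedge \mathrm d\phi_k)\Big|. \tag{23}$$

*Step 2: a change of variables.* By the definition of $\xi$, we have $\sum_k\zeta_k\,\mathrm d\phi_k=\sum_i\xi_i\,\mathrm dx_i$. Taking the exterior derivative and then the $K$th exterior power gives
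$$\bigwedge_{k=1}^K(\mathrm d\zeta_k\wedge\mathrm d\phi_k)=\sum_{|I|=K}\ \bigwedge_{i\in I}(\mathrm d\xi_i\wedge\mathrm dx_i), \tag{24}$$
where $I$ ranges over subsets of $\{1,\dots,N\}$.

Fix $I$ and a regular value of the map $(x_I,\xi_I):\mathcal M\to\mathbb R^{2K}$. Its preimages are nonsingular solutions of $N+K$ equations, namely (22) and the $K$ equations prescribing $\xi_I$. These equations have degree at most $2d$ in the $N-K$ unknowns $x_{I^c}$, and degree at most $2$ in the $2K$ unknowns $(\zeta,\lambda)$.

The bihomogeneous Bézout theorem [11, Chapter 8] concerns $n_1+n_2$ equations whose degrees are at most $d_1$ and $d_2$ in two groups of $n_1$ and $n_2$ unknowns. It bounds the number of isolated complex solutions by $\binom{n_1+n_2}{n_1}d_1^{n_1}d_2^{n_2}$. The number of preimages is thus at most
$$\binom{N+K}{2K}(2d)^{N-K}2^{2K}\le16^Nd^{N-K}.$$

Also, $E\ge\frac12\|x_I-b_I\|^2+\frac12\|\xi_I\|^2$. By the area formula, each term of (24) contributes at most $(2\pi)^K16^Nd^{N-K}$ to (23). There are at most $2^N$ terms, so
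$$\int w(y)\,dy\le(2\pi)^{K/2}\,32^Nd^{N-K}. \tag{25}$$

*Step 3: integration along the fibers.* Let $F_I$ be the submatrix of $F$ with columns in $I$. By the Cauchy–Binet formula, $J\le\sum_I|\det F_I|$. The map $x\mapsto(\phi(x),x_{I^c})$ has absolute Jacobian $|\det F_I|$. By Bézout's theorem, each of its regular values has at most $d^K$ preimages.

Using (21), the area formula, and (25), we obtain
$$\begin{aligned}&\int e^{-\|x-b\|^2/2}\,e^{-\|x-u(\phi(x))\|^2/(2\epsilon^2)}\,dx\\&\quad\le\sum_I\int w(\phi(x))\,e^{-\|x_{I^c}-u_{I^c}(\phi(x))\|^2/(2\epsilon^2)}\,|\det F_I(x)|\,dx\\&\quad\le2^Nd^K(2\pi\epsilon^2)^{(N-K)/2}\int w(y)\,dy\\&\quad\le(2\pi)^{N/2}(64d)^N\epsilon^{N-K}.\end{aligned}$$
Letting $b\to0$ through regular values and applying Fatou's lemma proves (20). ∎
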